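# A Short Convergence Proof for Mini-batch SARAH with Random Barzilai–Borwein Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** MB-SARAH-RBB is the mini-batch stochastic recursive gradient method with random Barzilai–Borwein (RBB) step sizes. The main theorem of Yang, Chen and Wang states that each outer loop contracts the expected squared gradient norm by the factor $b_H/(\gamma(m+1))$. Their argument, however, passes through a function value bound that is false. We give a short proof that uses no function values. The reciprocal of an RBB step is, up to scale, an unbiased estimate of curvature. It follows that the squared norm of the search direction, divided by a power of the step size, contracts at every iteration. We obtain the theorem for the unmodified algorithm, with the same parameter condition and the same constant. Two hypotheses that the original argument uses tacitly are made explicit, and examples show that neither can be omitted.

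## I. Introduction

Stochastic variance-reduced methods are standard tools for minimizing large finite sums. Among them, SARAH [1] and its mini-batch version [2] update a gradient estimate recursively and refresh it once per outer loop. Both use a constant step size, which has to be tuned.

Yang, Chen and Wang [3] replaced this constant by a scaled Barzilai–Borwein (BB) step [4], recomputed from a second mini-batch at every inner iteration. Their main result, [3, Theorem 2], is a linear rate for the resulting method, MB-SARAH-RBB. (We refer throughout to the arXiv version of [3].)

Their argument sums a descent inequality, imports a variance lemma from [2], bounds a double sum, and converts a function value gap into a gradient norm. Two of its steps are not valid. The random step size is replaced by its upper bound in the term $-\eta_k\nabla P(w_k)^Tv_k$, which need not increase that term. Also, the expected squared gradient at the last iterate is equated with its average over the loop. The intermediate result obtained in this way, [3, Theorem 1], is in fact false.

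The main theorem can nevertheless be proved, and more directly. This paper makes three contributions:

1) We show that $\|v_k\|^2/\eta_k^{\alpha}$, where $\alpha=\gamma/b_H$, contracts in expectation by $(1-\alpha/2)^2$ per iteration. This replaces the descent inequality, the double sum and the averaging over iterates.

2) We deduce [3, Theorem 2] with its original constant. The only result quoted from the optimization literature is the textbook inequality (3) below.

3) We show by examples that [3, Theorem 1] fails, and that the main theorem needs the two hypotheses used tacitly in its original proof.

Section II reviews earlier work. Sections III and IV describe the problem and the algorithm. Section V states the results, Section VI gives the examples, and Section VII concludes. The proofs are in the Appendix.

*Notations:* The Euclidean norm is $\|\cdot\|$, transposition is $(\cdot)^T$, and expectation is $\mathbb E$. For an index set $S$, we put $P_S=|S|^{-1}\sum_{i\in S}f_i$.

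## II. Related Work

For constant step sizes, Nguyen et al. [1, Theorem 1b, Lemmas 2 and 3] proved that the SARAH direction decays geometrically, and bounded the estimation error by telescoping the decrease of the direction. The mini-batch variance factor appears in [2]. Li et al. [5] proved linear convergence of the last iterate, with a rate that is the sum of an error term and a geometrically decaying term. These are the closest predecessors of our proof. The splitting into direction and error, and the telescoping, are taken from them. Their decay rate, evaluated at the smallest possible RBB step, is too slow for the present theorem by a factor of the order of the condition number.

Tan et al. [6] brought BB steps into variance reduction, and Yang et al. [7] introduced the RBB rule. Li et al. [8] studied SARAH with one BB step size per outer loop. Wang et al. [9] extended MB-SARAH-RBB to hedged step sizes, following the same sequence of lemmas as [3]. The analyses in [3], [6], [8], [9] rely on deterministic bounds for the step size. We use its conditional distribution as well.

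For deterministic methods, Lyapunov functions containing the step size were used by Malitsky and Mishchenko [10] and by Zhou et al. [11]. Yang and Yuan [12] used fractional powers and the weighted AM–GM inequality to analyze the BB method on quadratics. We are not aware of an earlier use of the weight $\eta_k^{-\alpha}$, or of an earlier valid proof of [3, Theorem 2].

## III. Problem Formulation and Background

For $n\ge2$, consider

$$\min_{w\in\mathbb R^d}P(w)=\frac1n\sum_{i=1}^nf_i(w).\tag{1}$$

**Assumption 1.** Every $f_i$ has an $L$-Lipschitz gradient.

**Assumption 2.** Every $f_i$ is $\mu$-strongly convex.

In [3], each $f_i$ is assumed strongly convex, but the modulus $\mu$ is formally introduced only for $P$. The proof there applies it to the $f_i$ when bounding the step size. This is the first tacit hypothesis.

For $p=w-w'$ and $y_i=\nabla f_i(w)-\nabla f_i(w')$, the two assumptions give

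$$\mu\|p\|^2\le p^Ty_i\le L\|p\|^2\tag{2}$$

and, by [13, Theorem 2.1.12],

$$\|y_i\|^2\le(L+\mu)\,p^Ty_i-\mu L\|p\|^2.\tag{3}$$

We also use two scalar facts. The first is Bernoulli's inequality: $t^\alpha\le1-\alpha+\alpha t$ for $t>0$ and $0<\alpha\le1$. The second is that, for $z\in[0,1]$ and integers $M\ge2$,

$$Mz(1-z)^{M-1}\le C_M:=(1-1/M)^{M-1},\tag{4}$$

since the left side is largest at $z=1/M$. The sequence $C_M$ is decreasing.

## IV. The Algorithm

### A. Random Barzilai–Borwein Step Size

The parameters are the batch sizes $b$ and $b_H$, the loop length $m$, a constant $\gamma>0$ and an initial step size $\eta_0>0$. We abbreviate

$$\alpha=\frac{\gamma}{b_H},\qquad\kappa=\frac L\mu,\qquad\theta=\kappa\alpha,\qquad\delta=\frac{n-b}{b(n-1)}.$$

Given a batch $S_H$, the RBB step size is

$$\eta_k=\frac{\alpha\|w_k-w_{k-1}\|^2}{(w_k-w_{k-1})^T\big(\nabla P_{S_H}(w_k)-\nabla P_{S_H}(w_{k-1})\big)}.\tag{5}$$

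By (2), $\alpha/L\le\eta_k\le\alpha/\mu$ for all $k\ge1$.

### B. The MB-SARAH-RBB Method

**Algorithm 1** ([3]). Given $\widetilde w_0$, repeat for $s=1,2,\dots$:

1. Set $w_0=\widetilde w_{s-1}$, $v_0=\nabla P(w_0)$ and $w_1=w_0-\eta_0v_0$.
2. For $k=1,\dots,m-1$, draw fresh, independent, uniform subsets $S,S_H\subset\{1,\dots,n\}$ of sizes $b,b_H$. Compute $\eta_k$ from (5), and set
$$v_k=v_{k-1}+\nabla P_S(w_k)-\nabla P_S(w_{k-1}),\qquad w_{k+1}=w_k-\eta_kv_k.$$
3. Set $\widetilde w_s=w_m$.

**Remark.** If $v_{k-1}=0$, then (5) reads $0/0$. The iterates then stay fixed for the rest of the loop whatever the step sizes are, and we set $\eta_k=\alpha/\mu$.

The statements in [3] leave $\eta_0$ free, but their proof applies the bound $\eta_k\le\alpha/\mu$ at $k=0$ too. This is the second tacit hypothesis.

**Assumption 3.** We have $\eta_0\le\alpha/\mu$. In the degenerate case $m=1$, where no RBB step is taken, we also have $\eta_0\ge\alpha/L$.

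Example 2 shows that the theorem is false if either part is omitted.

## V. Convergence Analysis

Throughout this section, Assumptions 1–3 hold, together with the parameter condition of [3]:

$$\frac{L^2\gamma^2}{\mu^2bb_H^2}\left(\frac{n-b}{n-1}\right)m-\left(1-\frac{L\gamma}{\mu b_H}\right)\le0.\tag{6}$$

In our notation, (6) is $\delta\theta^2m\le1-\theta$. In particular, $\alpha\le\theta\le1$ and $\eta_kL\le1$ for all $k\ge0$.

Fix one outer loop and its starting point $w_0$. For the analysis only, define $v_m$ and $\eta_m$ by one more draw of $S$ and $S_H$. Let $\mathbb E_k$ be the expectation given the draws of iterations $1,\dots,k$, which determine $v_k$, $\eta_k$ and $w_{k+1}$. Write $e_k=\nabla P(w_k)-v_k$ for the estimation error. The curvature along step $k$ is

$$c_k=\frac{(w_{k+1}-w_k)^T\big(\nabla P(w_{k+1})-\nabla P(w_k)\big)}{\|w_{k+1}-w_k\|^2}\in[\mu,L],$$

with $c_k=\mu$ if $v_k=0$. Finally, put

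$$x_k=\eta_kc_k\in(0,1],\qquad\sigma_k=\eta_k^2(L-c_k)(c_k-\mu).$$

The first lemma describes a single iteration.

**Lemma 1.** *For $0\le k<m$,*

$$\mathbb E_k[\alpha/\eta_{k+1}]=c_k,\tag{7}$$

$$\mathbb E_k\|v_{k+1}\|^2\le\big((1-x_k)^2+\sigma_k\big)\|v_k\|^2\le(1-x_k)\|v_k\|^2,\tag{8}$$

$$\mathbb E_k\|e_{k+1}\|^2\le\|e_k\|^2+\delta\sigma_k\|v_k\|^2.\tag{9}$$

*Proof.* See Appendix A.

When $x_k$ is small, (8) guarantees little progress. But then $\mathbb E_k[\eta_k/\eta_{k+1}]=x_k/\alpha$ is small too, so the step size grows. The quantity $\|v_k\|^2/\eta_k^\alpha$ records both effects, which leads to the next lemma.

**Lemma 2.** *Let $j=0$ if $\eta_0\ge\alpha/L$, and $j=1$ otherwise. Then*

$$\mathbb E\|v_m\|^2\le(1+\theta)(1-\alpha/2)^{2(m-j)+1}\|v_0\|^2,\tag{10}$$

$$\mathbb E\|e_m\|^2\le\frac{1-\theta}{16\alpha m}\|v_0\|^2.\tag{11}$$

*Proof.* See Appendix B.

Since $\nabla P(w_m)=v_m+e_m$, these estimates lead to the main theorem of [3].

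**Theorem 1** ([3, Theorem 2]). *Under Assumptions 1–3 and condition (6), Algorithm 1 satisfies, for all $s\ge1$,*

$$\mathbb E\|\nabla P(\widetilde w_s)\|^2\le(\rho_m)^s\,\|\nabla P(\widetilde w_0)\|^2,\qquad\rho_m=\frac{b_H}{\gamma(m+1)}.$$

*Proof.* See Appendix C for $\eta_0$ in the range $[\alpha/L,\alpha/\mu]$ of all the other steps. Appendix D covers smaller $\eta_0$.

An outer loop costs at most $n+2(b+b_H)(m-1)$ component gradients, so the theorem gives a complexity bound.

**Corollary 1.** *Take $\gamma=b_H/(\kappa+3\delta\kappa^2)$, $m=\lceil2/\alpha\rceil$ and $\eta_0\le\alpha/\mu$. Then $\mathbb E\|\nabla P(\widetilde w_s)\|^2\le\varepsilon$ after*

$$O\big((n+(b+b_H)(\kappa+\kappa^2/b))\log(1/\varepsilon)\big)$$

*component gradient evaluations.*

Indeed, $m\le3/\alpha$ gives $\delta\theta^2m+\theta\le\alpha(3\delta\kappa^2+\kappa)=1$, which is (6). Also, $m\ge2/\alpha$ gives $\rho_m\le1/2$.

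## VI. Examples

All three examples have $n=b=2$ and $b_H=1$. Thus $\alpha=\gamma$, and (6) reduces to $\theta\le1$.

### A. The Function Value Bound

Under (6), [3, Theorem 1] asserts that

$$\mathbb E\|\nabla P(w_m)\|^2\le2\mu\rho_m\,[P(w_0)-\min P].\tag{12}$$

**Example 1.** On $\mathbb R^2$, let $f_1(w)=f_2(w)=\frac12w^T\operatorname{diag}(1,100)\,w$. Take $w_0=(0,1)^T$, $\gamma=10^{-3}$ and $m=1000$. Every RBB step equals $\gamma/100$. Hence, for every $\eta_0\le\alpha/\mu=10^{-3}$,

$$\|\nabla P(w_m)\|^2=10^4(1-100\eta_0)^2(1-10^{-3})^{1998}\ge8100\,e^{-2}>1000.$$

The right side of (12) is less than $100$, so (12) is false.

The bound (12) does hold with $L$ in place of $\mu$. This follows from our Theorem 1 and the inequality $\|\nabla P(w_0)\|^2\le2L[P(w_0)-\min P]$.

### B. The Tacit Hypotheses

**Example 2.** Let $f_1(w)=f_2(w)=w^2/2$ on $\mathbb R$, with $w_0\neq0$. Then $w_m=(1-\eta_0)(1-\gamma)^{m-1}w_0$. For $\gamma<1$ this is unbounded in $\eta_0$, so some upper bound on $\eta_0$ is needed. For $m=\gamma=1$ and $\eta_0=1/4$, the squared gradient is multiplied by $9/16>\rho_1$. So a lower bound is needed when $m=1$.

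**Example 3.** Let $f_1(w)=\tau w^2/2$ and $f_2(w)=(2-\tau)w^2/2$, where $0<\tau<1$. Take $L=2$, and let $\mu=1$ be the modulus of $P$ alone. Choose $\gamma=\eta_0=1/2$, $m=2$ and $w_0=1$. With probability $1/2$ we have $\eta_1=1/(2\tau)$ and $w_2=\frac12(1-\frac1{2\tau})$. Hence $\mathbb E\|\nabla P(w_2)\|^2\to\infty$ as $\tau\to0$. It is therefore not enough for $\mu$ to be a modulus of $P$.

## VII. Conclusion

The linear rate of MB-SARAH-RBB follows from the contraction of $\|v_k\|^2/\eta_k^\alpha$ and one telescoping sum. The proof treats the last iterate and the random step sizes directly. It also explains why $\rho_m$ does not contain the condition number: an iteration that barely shrinks the direction is compensated by growth of the step size.

## Appendix: Proofs

### A. Proof of Lemma 1

The case $v_k=0$ is immediate. Otherwise, let $p=w_{k+1}-w_k=-\eta_kv_k$ and $y_i=\nabla f_i(w_{k+1})-\nabla f_i(w_k)$. Write $\bar y$ for the mean of all the $y_i$ and $y_S$ for their mean over $S$. Then $p^T\bar y=c_k\|p\|^2$. Since $\alpha/\eta_{k+1}=p^Ty_{S_H}/\|p\|^2$ and $\mathbb E_ky_{S_H}=\bar y$, we obtain (7).

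Averaging (3) over $i$ gives

$$\frac1n\sum_i\|y_i-c_kp\|^2=\frac1n\sum_i\|y_i\|^2-c_k^2\|p\|^2\le(L-c_k)(c_k-\mu)\|p\|^2=\sigma_k\|v_k\|^2.\tag{13}$$

Now $v_{k+1}=(1-x_k)v_k+(y_S-c_kp)$. The second term has mean $\bar y-c_kp$, which is orthogonal to $v_k$. By convexity and (13), its second moment is at most $\sigma_k\|v_k\|^2$. This proves the first inequality in (8). The second holds because $\eta_kL\le1$ gives $\sigma_k\le(1-x_k)x_k$.

Finally, $e_{k+1}=e_k-(y_S-\bar y)$, and the increment has mean zero. By the variance formula for sampling without replacement, its second moment is $\frac\delta n\sum_i\|y_i-\bar y\|^2$. Replacing $\bar y$ by $c_kp$ can only increase this sum, so (13) gives (9). ∎

### B. Proof of Lemma 2

Bernoulli's inequality and (7) give $\mathbb E_k[(\eta_k/\eta_{k+1})^\alpha]\le1-\alpha+x_k$. The variables $v_{k+1}$ and $\eta_{k+1}$ come from independent batches. Hence, by (8) and AM–GM,

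$$\mathbb E_k\frac{\|v_{k+1}\|^2}{\eta_{k+1}^\alpha}\le(1-x_k)(1-\alpha+x_k)\frac{\|v_k\|^2}{\eta_k^\alpha}\le\Big(1-\frac\alpha2\Big)^2\frac{\|v_k\|^2}{\eta_k^\alpha}.$$

Apply this for $k=j,\dots,m-1$. We have $\eta_j\ge\alpha/L$, $\eta_m\le\alpha/\mu$ and, by (8), $\mathbb E\|v_j\|^2\le\|v_0\|^2$. Therefore

$$\mathbb E\|v_m\|^2\le\kappa^\alpha(1-\alpha/2)^{2(m-j)}\|v_0\|^2.$$

Since $\kappa^\alpha\le1-\alpha+\theta\le(1+\theta)(1-\alpha/2)$, this proves (10).

For (11), multiply the inequalities $4\mu(c_k-\mu)\le c_k^2$ and $4c_k(L-c_k)\le L^2$. This gives $\sigma_k\le\eta_k^2c_kL^2/(16\mu)\le\alpha\kappa^2x_k/16$. By (8), $\sum_{k<m}\mathbb E[x_k\|v_k\|^2]$ telescopes to at most $\|v_0\|^2$. Summing (9) from $e_0=0$ and using (6), we obtain

$$\mathbb E\|e_m\|^2\le\frac{\delta\alpha\kappa^2}{16}\|v_0\|^2\le\frac{1-\theta}{16\alpha m}\|v_0\|^2.\qquad∎$$

### C. Proof of Theorem 1

By conditioning on the start of each outer loop, it suffices to prove

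$$\mathbb E\|\nabla P(w_m)\|^2\le\rho_m\|v_0\|^2,\qquad\text{where }\rho_m=\frac1{\alpha(m+1)}.\tag{14}$$

Put $A=\alpha(m+1)(1-\alpha/2)^{2(m-j)+1}$ and $B=(m+1)/(16m)$. Lemma 2, the triangle inequality in $L^2$, and Cauchy–Schwarz give

$$\mathbb E\|v_m+e_m\|^2\le\Big(\sqrt{(1+\theta)A}+\sqrt{(1-\theta)B}\Big)^2\rho_m\|v_0\|^2\le2(A+B)\,\rho_m\|v_0\|^2.\tag{15}$$

Let $\eta_0\ge\alpha/L$, so that $j=0$. Then $A\le C_{2m+2}$, by (4) with $z=\alpha/2$.

If $m\ge2$, then $A\le(5/6)^5<13/32$ and $B\le3/32$, so (15) gives (14).

If $m=1$, then $\nabla P(w_1)=\mathbb Ev_1$. By (10), its squared norm is at most $2C_4\,\rho_1\|v_0\|^2$, and $2C_4=27/32<1$. ∎

### D. Smaller Initial Step Sizes

Now let $\eta_0<\alpha/L$, so that $j=1$ and $m\ge2$. By (4), $A\le\frac{m+1}mC_{2m}$. For $m\ge8$, the bound $C_{16}<0.38$ gives

$$A+B\le\tfrac98\big(C_{16}+\tfrac1{16}\big)<\tfrac12,$$

and (15) again gives (14).

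For $2\le m\le7$, the loop is so short that the bound $\eta_k\ge\alpha/L$ for $k\ge1$ suffices. Put $q=1/\kappa$ and $u_k=\eta_k(c_k-\mu)\|v_k\|^2\ge0$. Direct expansion gives

$$(1-x_k)^2+\sigma_k=(1-\eta_k\mu)^2-\eta_k(c_k-\mu)(2-\eta_kL-\eta_k\mu).$$

Since $\eta_k\le\alpha/\mu$, inequalities (8) and (9) therefore imply

$$\mathbb E_k\|v_{k+1}\|^2\le(1-\eta_k\mu)^2\|v_k\|^2-(2-\theta-\alpha)u_k,$$

$$\mathbb E_k\|e_{k+1}\|^2\le\|e_k\|^2+\delta(\theta-\alpha)u_k.$$

Define

$$R=(1-\alpha q)^{2m-2},\qquad U=(2-\theta-\alpha)\sum_{k<m}\mathbb Eu_k,\qquad\lambda=\frac{\delta(\theta-\alpha)}{2-\theta-\alpha}.$$

If $\theta=1$, then (6) forces $\delta=0$, and we take $\lambda=0$. The factor $(1-\eta_k\mu)^2$ is at most $1$ for $k=0$, and at most $(1-\alpha q)^2$ for $k\ge1$. Unrolling the two recursions gives

$$\mathbb E\|v_m\|^2\le R(\|v_0\|^2-U),\qquad\mathbb E\|e_m\|^2\le\lambda U.$$

As in (15), it follows that $\mathbb E\|\nabla P(w_m)\|^2\le(R+\lambda)\|v_0\|^2$. It remains to check that $R+\lambda\le\rho_m$.

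Let $M=4m-3$. Since $\alpha^2=\theta\cdot\alpha q$, inequality (4) with $z=\alpha q$ gives $(\alpha R)^2\le\theta C_M/M$. Next, use (6), and apply AM–GM to $2-\theta-\alpha=(1-q)+(1-\theta)(1+q)$. This gives

$$(\alpha\lambda)^2\le\frac{(1-\theta)\,q^2(1-q)}{4m^2(1+q)}\le\frac{1-\theta}{40m^2}.$$

The last step follows by adding $4q^2(1-q)\le q$ and $6q^2(1-q)\le8/9$. By Cauchy–Schwarz,

$$\Big(\frac{R+\lambda}{\rho_m}\Big)^2\le(m+1)^2\Big(\frac{C_M}M+\frac1{40m^2}\Big).$$

For $m=2,\dots,7$, the right side is less than $0.80$, $0.74$, $0.78$, $0.84$, $0.92$ and $0.995$, respectively. This proves (14). ∎

## References

[1] L. M. Nguyen, J. Liu, K. Scheinberg, M. Takáč, SARAH: A novel method for machine learning problems using stochastic recursive gradient, ICML, 2017. arXiv:1703.00102.

[2] L. M. Nguyen, J. Liu, K. Scheinberg, M. Takáč, Stochastic recursive gradient algorithm for nonconvex optimization, arXiv:1705.07261, 2017.

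[3] Z. Yang, Z. Chen, C. Wang, Accelerating mini-batch SARAH by step size rules, arXiv:1906.08496, 2019.

[4] J. Barzilai, J. M. Borwein, Two-point step size gradient methods, IMA J. Numer. Anal. 8 (1988) 141–148.

[5] B. Li, M. Ma, G. B. Giannakis, On the convergence of SARAH and beyond, arXiv:1906.02351, 2019.

[6] C. Tan, S. Ma, Y.-H. Dai, Y. Qian, Barzilai–Borwein step size for stochastic gradient descent, NIPS, 2016. arXiv:1605.04131.

[7] Z. Yang, C. Wang, Z. Zhang, J. Li, Random Barzilai–Borwein step size for mini-batch algorithms, Eng. Appl. Artif. Intell. 72 (2018) 124–135.

[8] B. Li, L. Wang, G. B. Giannakis, Almost tune-free variance reduction, ICML, 2020. arXiv:1908.09345.

[9] J. Wang, Y. Yang, Z. Peng, Accelerating stochastic recursive and semi-stochastic gradient methods with adaptive Barzilai–Borwein step sizes, arXiv:2307.13930, 2023.

[10] Y. Malitsky, K. Mishchenko, Adaptive gradient descent without descent, ICML, 2020.

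[11] D. Zhou, S. Ma, J. Yang, AdaBB: Adaptive Barzilai–Borwein method for convex optimization, arXiv:2401.08024, 2024.

[12] S. Yang, Y.-X. Yuan, Lyapunov functions and R-linear convergence for quadratic Barzilai–Borwein dynamics, arXiv:2609.12084, 2026.

[13] Y. Nesterov, Introductory Lectures on Convex Optimization: A Basic Course, Kluwer, 2004.
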